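# Trimming a Tensor Train: Rank Bounds Free of the Tensor Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian algorithm of Cai, Li and Xia for tensor-train (TT) completion trims the large entries of every iterate, a step that leaves the TT format. We ask how far it leaves it. For a train of bounded rank and condition number, we prove that the trimmed tensor is $\varepsilon$-close in Frobenius norm to a train whose rank does not depend on the order $m$, the mode sizes or the height of the spikes. The cores of this train can be computed in time polynomial in $m$. When only a small fraction $\gamma$ of the entries is trimmed, the original rank suffices, with an error of order $\sqrt\gamma$ that is free of $m$ and sharp up to an absolute constant. One-sided trimming behaves differently: the positive part of a well-conditioned rank-$r$ train needs rank of order exactly $(m/\varepsilon^2)^{(r-1)/3}$ in the worst case. We also show that the condition number cannot be dropped. The order-free bounds come from stopping two martingales that run along the train in opposite directions.

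## 1 Introduction

A tensor train (Oseledets, 2011) stores an array with $d^m$ entries in $O(mdr^2)$ numbers. Sums and entrywise products of trains are again trains, with ranks that do not depend on $m$. Many algorithms also need an entrywise operation that is not a polynomial.

In the completion method of Cai, Li and Xia (2022), that operation is trimming,
$$\mathrm{Trim}_\zeta(t)=\max\{-\zeta,\min\{t,\zeta\}\}.$$
It is applied before each retraction to control spikiness, and it reappears in Bian et al. (2025). Budzinskiy and Zamarashkin (2021) point out that the step is expensive because it assembles the full tensor. The one-sided version $\max\{t,0\}$ is used for nonnegative TT approximation by Sultonov et al. (2022), also on the full tensor. This leads to our question: *is a trimmed tensor train still close to a tensor train?*

Cross approximation (Oseledets and Tyrtyshnikov, 2010) and truncated iterations (Espig et al., 2020) evaluate entrywise functions within the format, but they presuppose a low-rank result. Two standard arguments do give rank bounds.

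The first replaces the function by a polynomial on the range of the entries. Udell and Townsend (2019) and Budzinskiy (2024) combine this with random embeddings. The latter obtains entrywise TT approximations for analytic functions of CP tensors with bounded factors, with constants that deteriorate with the order. For trimming, the range is the difficulty. The rank-one tensor $\prod_i(1+x_i/\sqrt m)$ on $\{\pm1\}^m$ has mean square of order one and largest entry of order $e^{\sqrt m}$.

The second argument approximates each of the $m-1$ unfoldings to accuracy $\varepsilon/\sqrt m$ and applies TTSVD; see Bachmayr et al. (2021) for this strategy with compositional functions. For trimming it gives rank $m^{O(r)}$. We know of no earlier bound that is free of the order.

### 1.1 Our Contributions

First, trimming a train of bounded rank and condition number costs a rank independent of the order (Theorem 2). The same holds for every bounded Lipschitz function. The trimmed train can be computed without forming the full tensor.

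Second, a bounded tensor that agrees with a train on most entries is close in Frobenius norm to a train of the same rank (Theorem 3). The remaining entries may be arbitrarily large, and the usual factor $\sqrt{m-1}$ is absent.

Third, we determine the worst-case rank of one-sided trimming (Theorem 8). As a consequence, a Lipschitz function with asymptotic slopes admits order-free ranks exactly when its two slopes agree (Corollary 9). Thus trimming, soft thresholding and $\tanh$ admit them, while ReLU and softplus do not.

Finally, Theorem 10 shows that some dependence on the condition number is necessary.

| Operation | Method | TT rank |
|---|---|---|
| $\mathrm{Trim}_\nu$ | polynomial on the range | $O((\text{spikiness}/\varepsilon)^r)$ |
| $\mathrm{Trim}_\nu$ | a net for each unfolding, then TTSVD | $O((\nu m/\varepsilon^2)^r)$ |
| $\mathrm{Trim}_\nu$ | **Theorem 2** | $O((\kappa\nu^2/\varepsilon^3)^r)$ |
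| $\max\{t,0\}$ | **Theorem 8** | $\Theta((m/\varepsilon^2)^{(r-1)/3})$ |

*Table 1: Rank for error $\varepsilon$, when the input has rank $r$, unit mean square and condition number $\kappa$. Constants depend only on $r$. The spikiness can be exponential in $m$.*

### 1.2 Organization of the Paper

Section 2 collects background and Section 3 describes the construction. Section 4 gives the order-free bounds and Section 5 their limits. The longer proofs are in the appendices.

### 1.3 Notations

We view a tensor $\mathcal X$ as a function of a uniformly random index $x=(x_1,\dots,x_m)\in[d_1]\times\cdots\times[d_m]$. Write $x_{\le i}$ and $x_{>i}$ for the two parts of the index, $d^*=\prod_i d_i$ and $\bar d=\max_i d_i$. We use the normalized Frobenius norm
$$\|\mathcal X\|=(\mathbb E|\mathcal X|^2)^{1/2}=\|\mathcal X\|_{\rm F}/\sqrt{d^*},$$
and singular values of unfoldings are also divided by $\sqrt{d^*}$. Products and functions of tensors are entrywise. The Euclidean norm of a coefficient vector is $|\cdot|$. The constants $c,C$ are absolute, and $c_r,C_r$ depend only on $r$.

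## 2 Preliminaries of TT-format Tensors and Trimming

*Separation and TT rank.* The $i$-th separation $\mathcal T^{\langle i\rangle}$ is the matrix with rows $x_{\le i}$ and columns $x_{>i}$. Let $\mathbb M_{\boldsymbol r}$ be the set of tensors whose $i$-th separation has rank at most $r_i$ for all $i\in[m-1]$. Put $\bar r=\max_i r_i$, and write $\mathbb M_R$ when all the bounds equal $R$. Define
$$\mathrm{rank}_\varepsilon(\mathcal X)=\min\{R:\mathrm{dist}(\mathcal X,\mathbb M_R)\le\varepsilon\}.$$

*Condition number.* Let $\underline\sigma$ and $\overline\sigma$ be the smallest nonzero and the largest singular value over all separations of $\mathcal T$, and let $\kappa=\overline\sigma/\underline\sigma$. If $\mathcal T\in\mathbb M_r$ and $\|\mathcal T\|=1$, then $1\le1/\underline\sigma\le\kappa\sqrt r$.

*TTSVD.* If each $\mathcal X^{\langle i\rangle}$ is within $\varepsilon_i$ of a matrix of rank at most $R$, then (Oseledets, 2011)
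$$\mathrm{dist}(\mathcal X,\mathbb M_R)^2\le\sum\nolimits_i\varepsilon_i^2.\tag{1}$$

*Entrywise polynomials.* If $\mathcal T\in\mathbb M_r$ and $p$ has degree at most $D$, then $p(\mathcal T)\in\mathbb M_R$ with $R=\binom{r+D}{r}$. To see this, write $\mathcal T=u(x_{\le i})\cdot v(x_{>i})$ and expand in monomials of $u\in\mathbb R^r$. By Jackson's theorem, a 1-Lipschitz function on $[-L,L]$ is uniformly within $CL/D$ of a polynomial of degree $D$. This polynomial is a damped Chebyshev series, which is explicit for $\mathrm{Trim}_\nu$.

*Trimming followed by TTSVD.* Our guarantees are in Frobenius norm. One might hope to add entrywise control through the lemma "TTSVD + Trim implies incoherence" of Cai, Li and Xia (2022). For the all-ones target it asserts that, if $\mathcal W$ is close enough to that target and $\zeta=\frac{10}9\|\mathcal W\|$, then the rank-one TTSVD of $\mathrm{Trim}_\zeta(\mathcal W)$ has incoherence at most $2$. At rank one, the incoherence is the largest absolute entry of the singular vectors of the separations, scaled to unit mean square. The assertion fails for $m\ge8$.

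**Proposition 1.** *Let $\mathcal W=1+\frac19\mathbf 1\{x_i=1\text{ for some }i\}$ on $[d]^m$, and let $d\to\infty$. Then $\|\mathcal W-1\|\to0$ and $\mathrm{Trim}_\zeta(\mathcal W)=\mathcal W$, but the rank-one TTSVD of $\mathcal W$ has incoherence at least $(10/9)^{m-1}-o(1)$.*

We do not use that lemma, and we draw no conclusion about the main theorem of that paper.

## 3 Two-Sided Stopping and Sequential Projection

A polynomial of moderate degree approximates $\mathrm{Trim}_\nu$ on most entries but can be enormous on the rest. We must discard those entries without raising the rank. Truncating a martingale by stopping it is classical (Gundy, 1968). Here two stopping rules are needed, one from each end of the train.

### 3.1 Stopping Pairs

A *stopping pair* consists of $\{0,1\}$-valued tensors
$$1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_m,\qquad \beta_0\le\beta_1\le\dots\le\beta_m=1,$$
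where $\alpha_i$ depends only on $x_{\le i}$ and $\beta_i$ only on $x_{>i}$. Then $\chi_i=\alpha_i\beta_i$ indicates a rectangle in the $i$-th separation. With $i$ ranging over $0,\dots,m$, define
$$A=\{\chi_i=1\text{ for all }i\},\qquad H=\{\chi_i=1\text{ for some }i\}.$$

A tensor $\mathcal Z\ge0$ and a level $\lambda\ge\mathbb E\mathcal Z$ *generate* the pair
$$\alpha_i=\mathbf 1\Big\{\max_{j\le i}\mathbb E[\mathcal Z\mid x_{\le j}]\le\lambda\Big\},\qquad \beta_i=\mathbf 1\Big\{\max_{j\ge i}\mathbb E[\mathcal Z\mid x_{>j}]\le\lambda\Big\}.$$
Doob's maximal inequality, applied in each direction, gives
$$\mathbb P(A^c)\le 2\,\mathbb E\mathcal Z/\lambda.\tag{2}$$

### 3.2 Trimming in the TT Format

Let $\mathcal T\in\mathbb M_r$ have norm one and separation ranks $r_i$. For $\nu\ge1$ and $\varepsilon\in(0,1]$, set
$$\lambda=\frac{128\nu^2}{\varepsilon^2},\qquad L=\lambda\kappa\sqrt r,\qquad D=\Big\lceil \frac{C\kappa\sqrt r\,\nu^2}{\varepsilon^3}\Big\rceil,\qquad R=\binom{r+D}{r}.\tag{3}$$
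Here $C\ge2$ is large enough that Jackson's theorem gives error at most $\varepsilon/10$ on $[-L,L]$.

Project the uniform measure on the sphere $\mathbb S^{r_i}$ onto the unit ball of $\mathbb R^{r_i}$. Let $q_i$ be a row vector listing an orthonormal basis, for this measure, of the polynomials of degree at most $D$. It is obtained by Gram–Schmidt from explicit moments.

**Algorithm 1 (Trimming by stopped second moments)**

1. Right-orthogonalize the cores, so that $\mathcal T=u_i(x_{\le i})\cdot v_i(x_{>i})$ with $\mathbb E v_iv_i^\top=I$ and $u_m=\mathcal T$. Put $\alpha_i=\mathbf 1\{\max_{j\le i}|u_j|^2\le\lambda\}$.
2. Let $p$ be the degree-$D$ Jackson polynomial of $\mathrm{Trim}_\nu$ on $[-L,L]$. Put $\Psi_0=1$, $\Psi_m=\alpha_mp(\mathcal T)$, and $\Psi_i=\alpha_i\,q_i(u_i/\sqrt\lambda)$ for $0<i<m$.
3. Put $\rho=(\varepsilon/(6m\nu))^2$ and $\Gamma_0=1$. By sampling random indices, estimate
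$$\Gamma_i=\mathbb E\Psi_i^\top\Psi_i+\rho I\quad(0<i<m),\qquad N_i(y)=\mathbb E[\Psi_{i-1}^\top\Psi_i\mid x_i=y]\quad(i\in[m]).$$
4. Output the train with cores $\widehat\Gamma_{i-1}^{-1}\widehat N_i(y)$.

Since $|u_i|^2=\mathbb E[\mathcal T^2\mid x_{\le i}]$, these $\alpha_i$ belong to the pair generated by $\mathcal T^2$ and $\lambda$. The backward rule $\beta_i$ is used only in the analysis.

## 4 Order-Free Rank Bounds

**Theorem 2.** *Let $\mathcal T\in\mathbb M_r$ have norm one and condition number $\kappa$. Let $\phi$ be 1-Lipschitz with $|\phi|\le\nu$, where $\nu\ge1$. For every $\varepsilon\in(0,1]$,*
$$\mathrm{rank}_\varepsilon(\phi(\mathcal T))\le R=\binom{r+D}{r},\qquad D=\lceil C\kappa\sqrt r\,\nu^2\varepsilon^{-3}\rceil.$$
*For $\phi=\mathrm{Trim}_\nu$, Algorithm 1 finds such an approximation with probability $1-\delta$, using $\mathrm{poly}(m,\bar d,R)\log(2/\delta)$ real arithmetic operations.*

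No incoherence or spikiness condition is imposed. When few entries are trimmed, no extra rank is needed.

**Theorem 3.** *Let $\mathcal T\in\mathbb M_{\boldsymbol r}$, and let $\mathcal F$ be any tensor with entries in $[-\zeta,\zeta]$, for instance $\mathrm{Trim}_\zeta(\mathcal T)$. Put*
$$\gamma=\mathbb P(\mathcal F\ne\mathcal T),\qquad s=\zeta^{-1}\min\nolimits_i\sigma_{r_i}(\mathcal F^{\langle i\rangle}).$$
*If $s>0$ and $\gamma\le s^4/(1024\bar r)$, then*
$$\mathrm{dist}(\mathcal F,\mathbb M_{\boldsymbol r})\le18\,\zeta\sqrt\gamma/s.$$

The parameter $s$ is measured after trimming, so the spikes of $\mathcal T$ may have any height.

The bound is sharp up to its constant, already for rank-one matrices. Let $a=1/q$ with probability $w$ and $a=1$ otherwise. Independently, let $b=1$ with probability $q\le1/2$ and $b=q$ otherwise. For $\mathcal F=\mathrm{Trim}_1(ab)$ we have $\gamma=wq$, and a $2\times2$ determinant gives
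$$\mathrm{dist}(\mathcal F,\mathbb M_1)=\sqrt{1-w}\,(1-q)^{3/2}\sqrt\gamma/s.$$
As $w\to0$ the hypothesis holds and $s^2\to q+q^2(1-q)$, so $s$ can be arbitrarily small.

Both theorems combine a general statement about stopping pairs with a bound for $|\mathcal T|$ on $H$.

### 4.1 Stopping without Raising the Rank

An operator $P_i$ on functions of $x_{\le i}$ acts on tensors separately for each fixed $x_{>i}$.

**Lemma 4.** *Fix a stopping pair and a tensor $\mathcal G$. For $0<i<m$, let $P_i$ be a linear $L^2$-contraction on functions of $x_{\le i}$ such that every function in its range vanishes on $\{\alpha_i=0\}$. Then $\mathcal S=P_1P_2\cdots P_{m-1}(\alpha_m\mathcal G)$ satisfies $\mathrm{rank}\,\mathcal S^{\langle i\rangle}\le\mathrm{rank}\,P_i$ and*
$$\|\mathcal S-\mathcal G\mathbf 1_A\|\le2\|\mathcal G\mathbf 1_{H\setminus A}\|+\sqrt2\sum_{i=1}^{m-1}\|(I-P_i)(\chi_i\mathcal G)\|.\tag{4}$$
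*In particular, if $\mathcal G\in\mathbb M_{\boldsymbol r}$, then some $\mathcal S\in\mathbb M_{\boldsymbol r}$ satisfies $\|\mathcal S-\mathcal G\mathbf 1_A\|\le2\|\mathcal G\mathbf 1_{H\setminus A}\|$.*

The values of $\mathcal G$ outside $H$ do not enter this bound. The order does not enter the last statement because each index enters and leaves the sequence of rectangles at most once.

### 4.2 Bounds on the Surviving Rectangles

**Lemma 5.** *In the setting of Theorem 2, the pair generated by $\mathcal T^2$ and $\lambda$ satisfies $|\mathcal T|\le L$ on $H$.*

**Lemma 6.** *In the setting of Theorem 3 with $\zeta=1$, the pair generated by $\mathbf 1\{\mathcal F\ne\mathcal T\}$ and the level $s^2/16$ satisfies $|\mathcal T|\le2/s$ on $H$.*

The algorithm needs one more estimate.

**Lemma 7.** *Take the pair of Lemma 5 and $\mathcal G=p(\mathcal T)$, with $p$ as in Algorithm 1. Within the cost stated in Theorem 2, and with probability $1-\delta$, the algorithm returns $\widehat{\mathcal S}\in\mathbb M_R$ such that*
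$$\|\widehat{\mathcal S}-\mathcal G\mathbf 1_A\|\le2\|\mathcal G\mathbf 1_{H\setminus A}\|+\varepsilon/2.$$

**Proof of Theorem 2.** Choose $p$ of degree $D$ within $\varepsilon/10$ of $\phi$ on $[-L,L]$, and put $\mathcal G=p(\mathcal T)\in\mathbb M_R$. By Lemma 5, $|\mathcal G-\phi(\mathcal T)|\le\varepsilon/10$ on $H$. By (2), $\mathbb P(A^c)^{1/2}\le\varepsilon/(8\nu)$. Lemma 4 gives $\mathcal S\in\mathbb M_R$ with
$$\|\mathcal S-\phi(\mathcal T)\|\le2\Big(\nu+\frac\varepsilon{10}\Big)\frac{\varepsilon}{8\nu}+\frac\varepsilon{10}+\nu\cdot\frac\varepsilon{8\nu}\le\frac\varepsilon2.$$
Using Lemma 7 in place of Lemma 4 adds at most $\varepsilon/2$. ∎

**Proof of Theorem 3.** Rescale so that $\zeta=1$, and take the pair of Lemma 6. By (2), $\mathbb P(A^c)\le32\gamma/s^2$. On $A$ we have $\alpha_m=1$, which forces $\mathcal F=\mathcal T$. Separating the entries where $\mathcal F=\mathcal T$ from the rest gives
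$$\|\mathcal T\mathbf 1_{H\setminus A}\|^2\le\mathbb P(A^c)+4\gamma/s^2\le36\gamma/s^2.$$
Lemma 4 with $\mathcal G=\mathcal T$ gives $\mathcal S\in\mathbb M_{\boldsymbol r}$ with $\|\mathcal S-\mathcal F\|\le(12+\sqrt{32})\sqrt\gamma/s$. ∎

## 5 One-Sided Trimming and Ill-Conditioned Trains

Since $\max\{t,0\}=(t+|t|)/2$, it suffices to study the absolute value.

**Theorem 8.** *Let $r,m\ge2$ and $\varepsilon\in(0,1/2]$. Every $\mathcal T\in\mathbb M_r$ of order $m$ and norm one satisfies*
$$\mathrm{rank}_\varepsilon(|\mathcal T|)\le C_r(m/\varepsilon^2)^{(r-1)/3}.$$
*For sufficiently large mode sizes, some such $\mathcal T$ with $\kappa\le2\sqrt r$ satisfies*
$$\mathrm{rank}_\varepsilon(|\mathcal T|)\ge c_r(m/\varepsilon^2)^{(r-1)/3}.$$

The proof shows that the singular values of each separation of $|\mathcal T|$ decay at an order-free rate. Such decay alone therefore cannot imply Theorem 2. For $m=2$ the example is bounded by $2\sqrt r$. Taking $\phi(t)=\min\{|t|,2\sqrt r\}$ then shows that the exponent of $1/\varepsilon$ in Theorem 2 must grow linearly in $r$.

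**Corollary 9.** *Let $\phi$ be Lipschitz and suppose the limits $a_\pm=\lim_{t\to\pm\infty}\phi(t)/t$ exist. Fix $r\ge2$, $\kappa_0\ge2\sqrt r$ and $\varepsilon>0$. Let $R_\phi(m)$ be the supremum of $\mathrm{rank}_\varepsilon(\phi(\mathcal T))$ over all mode sizes and all $\mathcal T\in\mathbb M_r$ of order $m$ with $\|\mathcal T\|=1$ and $\kappa\le\kappa_0$.*

1. *If $a_+=a_-$, then $R_\phi(m)$ is bounded.*
2. *If $\varepsilon<|a_+-a_-|/4$, then $R_\phi(m)\asymp m^{(r-1)/3}$ as $m\to\infty$.*

**Theorem 10.** *There is an absolute constant $c>0$ with the following property. For every large integer $K$, there is $\mathcal T\in\mathbb M_4$ with $\|\mathcal T\|=1$, order $m\le8^K$ and $\kappa\le2^{K+2}$ such that*
$$\mathrm{rank}_c(\mathrm{Trim}_{\sqrt2}(\mathcal T))\ge cK.$$

Hence the worst-case rank grows at least like $\log\kappa$ and at most polynomially in $\kappa$. We do not know which is closer to the truth. We also do not know whether the approximation in Theorem 2 can be chosen with entries of size $O(\nu)$.

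## Appendix A. Proofs of Main Lemmas

### A.1 Proof of Lemma 4

Put $P_0=I$, $\mathcal S_m=\alpha_m\mathcal G$ and $\mathcal S_{i-1}=P_{i-1}\mathcal S_i$, so that $\mathcal S_0=\mathcal S$. For $0<i<m$, the $i$-th separation of $\mathcal S_i$ has rank at most $\mathrm{rank}\,P_i$. The operators $P_j$ with $j<i$ multiply this separation from the left, so the rank bound persists.

Define
$$\mathcal G_i=\chi_i\mathcal G,\qquad e_i=\|(I-P_i)\mathcal G_i\|,\qquad \Phi_i=\mathbb E\big[(1+\beta_i)(\mathcal S_i-\mathcal G_i)^2\big].$$
Then $\Phi_m=0$ and $e_0=0$. We claim that, pointwise for $i\in[m]$,
$$(1+\beta_{i-1})(\mathcal S_i-\mathcal G_{i-1})^2\le(1+\beta_i)(\mathcal S_i-\mathcal G_i)^2+2\mathcal G^2|\chi_i-\chi_{i-1}|.\tag{5}$$
There are three cases.

- If $\alpha_i=0$, then $\mathcal S_i=\mathcal G_i=0$, and both sides equal $2\mathcal G^2\chi_{i-1}$.
- If $\alpha_i=1$ and $\beta_{i-1}=\beta_i$, then $\chi_{i-1}=\chi_i$, and the two sides agree.
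- If $\alpha_i=1$, $\beta_{i-1}=0$ and $\beta_i=1$, then (5) reads $\mathcal S_i^2\le2(\mathcal S_i-\mathcal G)^2+2\mathcal G^2$, which holds.

The weight $1+\beta_{i-1}$ does not depend on $x_{\le i-1}$. Hence $P_{i-1}$ is also a contraction in the norm with this weight. Write
$$\mathcal S_{i-1}-\mathcal G_{i-1}=P_{i-1}(\mathcal S_i-\mathcal G_{i-1})-(I-P_{i-1})\mathcal G_{i-1}$$
and put $w_i=2\mathbb E[\mathcal G^2|\chi_i-\chi_{i-1}|]$. Then (5) gives
$$\Phi_{i-1}^{1/2}\le(\Phi_i+w_i)^{1/2}+\sqrt2e_{i-1}.$$

Where $\chi_0\ne\mathbf 1_A$, we have $\beta_0=1$, $\mathcal G_0=\mathcal G$ and $\mathbf 1_A=0$. The inequality of the third case therefore gives
$$\|\mathcal S-\mathcal G\mathbf 1_A\|^2\le\Phi_0+w_0,\qquad w_0=2\mathbb E[\mathcal G^2(\chi_0-\mathbf 1_A)].$$
Iterating, and using $\sqrt{(a+b)^2+w}\le\sqrt{a^2+w}+b$ for $a,b,w\ge0$, we obtain
$$\|\mathcal S-\mathcal G\mathbf 1_A\|\le\Big(\sum_{i=0}^mw_i\Big)^{1/2}+\sqrt2\sum_{i=1}^{m-1}e_i.$$

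For each index $x$, the set $\{i:\chi_i(x)=1\}$ is an interval, possibly empty. Consequently
$$(\chi_0-\mathbf 1_A)+\sum_{i=1}^m|\chi_i-\chi_{i-1}|\le2\cdot\mathbf 1_{H\setminus A}.$$
Thus $\sum_iw_i\le4\|\mathcal G\mathbf 1_{H\setminus A}\|^2$, which proves (4).

For the last statement, let $P_i$ be the orthogonal projection onto the column space of $(\alpha_i\mathcal G)^{\langle i\rangle}$. It has rank at most $r_i$ and fixes $\chi_i\mathcal G$. ∎

### A.2 Proof of Lemma 5

For $0<i<m$, write $\mathcal T=u_i\cdot v_i$ as in Algorithm 1. The eigenvalues of $\mathbb Eu_iu_i^\top$ are the squared nonzero singular values of $\mathcal T^{\langle i\rangle}$. Hence
$$\mathbb E[\mathcal T^2\mid x_{\le i}]=|u_i|^2,\qquad \mathbb E[\mathcal T^2\mid x_{>i}]\ge\underline\sigma^2|v_i|^2.$$
It follows that
$$|u_i|\le\sqrt\lambda\ \text{ on }\{\alpha_i=1\},\qquad |v_i|\le\sqrt\lambda/\underline\sigma\ \text{ on }\{\beta_i=1\}.\tag{6}$$
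So $|\mathcal T|\le\lambda/\underline\sigma\le L$ where $\chi_i=1$. If $\chi_0=1$ or $\chi_m=1$, then $|\mathcal T|\le\sqrt\lambda\le L$ directly. ∎

### A.3 Proof of Lemma 6

We use a maximal-volume basis and the skeleton identity, as in Goreinov et al. (1997). Call an entry *bad* if $\mathcal F\ne\mathcal T$ there, and *good* otherwise. Good entries of $\mathcal T$ lie in $[-1,1]$. If $\chi_0=1$ or $\chi_m=1$, the entry is good.

Fix $0<i<m$, and put $X=\mathcal T^{\langle i\rangle}$, $F=\mathcal F^{\langle i\rangle}$ and $r=r_i$. Note that $rs^2\le\|\mathcal F\|^2\le1$. Suppose $\chi_i(a,b)=1$. Then row $a$ and column $b$ each have a bad fraction of at most $s^2/16$.

*A large rectangle on which $X$ is bounded.* Let $U_0$ be the set of rows with bad fraction at most $s^2/(32r)$. By Markov's inequality, $\mathbb P(U_0^c)\le32r\gamma/s^2\le s^2/32$. Among the rows of $X$ in $U_0$, choose a basis of their span with maximal volume. It has at most $r$ elements. By Cramer's rule, every row in $U_0$ is a combination of them with coefficients in $[-1,1]$.

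Let $V_0$ be the set of columns in which all the basis rows are good. Then $\mathbb P(V_0^c)\le s^2/32$, and $|X|\le r$ on $U_0\times V_0$.

*The rectangle is well conditioned.* Put
$$U=\{a'\in U_0:(a',b)\text{ is good}\},\qquad V=\{b'\in V_0:(a,b')\text{ is good}\},$$
and let $Y=X\mathbf 1_{U\times V}$. Then
$$\|Y-F\|^2\le\mathbb P(U^c)+\mathbb P(V^c)+(r+1)^2\gamma\le s^2\Big(\frac3{16}+\frac1{256}\Big)<\frac{s^2}4.$$
Hence $\sigma_r(Y)\ge s/2$, and both $X$ and $Y$ have rank $r$.

*Recovering the entry.* Regard the matrices as integral operators for the uniform measures. Equality of the ranks implies that the columns in $V$ span the column space of $X$, and that restriction to $U$ is injective on that space. There is therefore a function $z$ supported on $V$ with
$$Yz=X(\cdot,b)\mathbf 1_U,\qquad \|z\|\le\|X(\cdot,b)\mathbf 1_U\|/\sigma_r(Y)\le2/s.$$
By injectivity, $Xz=X(\cdot,b)$. Evaluating at $a$ gives $|X(a,b)|\le\|X(a,\cdot)\mathbf 1_V\|\,\|z\|\le2/s$. ∎

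### A.4 Proof of Lemma 7

*Step 1: exact moments.* Define $P_if=\Psi_i\Gamma_i^{-1}\mathbb E[\Psi_i^\top f]$ on functions of $x_{\le i}$. This is a contraction of rank at most $R$, and its range vanishes on $\{\alpha_i=0\}$. Put $B_i(y)=\Gamma_{i-1}^{-1}N_i(y)$. Since $P_{i-1}\Psi_i=\Psi_{i-1}B_i(x_i)$, the tensor of Lemma 4 is $\mathcal S=B_1(x_1)\cdots B_m(x_m)$.

By (6), when $\beta_i=1$ the polynomial $z\mapsto p(\sqrt\lambda\,z\cdot v_i)$ is bounded by $2\nu$ on the unit ball. Expanding it in the basis $q_i$ gives $\chi_i\mathcal G=\Psi_ig_i(x_{>i})$ with $|g_i|\le2\nu$. Therefore
$$\|(I-P_i)(\chi_i\mathcal G)\|^2=\rho^2\,\mathbb E\big[g_i^\top\Gamma_i^{-1}(\Gamma_i-\rho I)\Gamma_i^{-1}g_i\big]\le\frac\rho4\,\mathbb E|g_i|^2\le\rho\nu^2.$$
The second term in (4) is thus at most $\sqrt2m\nu\sqrt\rho\le\varepsilon/4$.

*Step 2: stability.* Put $\Gamma_m=4\nu^2$, which is at least $\mathbb E\Psi_m^2$. Let $\widetilde B_i=\Gamma_{i-1}^{1/2}B_i\Gamma_i^{-1/2}$, so that $\mathcal S=2\nu\widetilde B_1\cdots\widetilde B_m$. For every $j$, the map $z\mapsto\Psi_j\Gamma_j^{-1/2}z$ and its adjoint are contractions. Hence
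$$\mathbb E|\widetilde B_i(x_i)z|^2\le\mathbb E(\Psi_i\Gamma_i^{-1/2}z)^2\le|z|^2.$$
Suppose each $\widetilde B_i(y)$ is perturbed by at most $\tau=\varepsilon/(16m\nu)$ in operator norm. Expand the product and use the independence of the $x_i$. The tensor changes in norm by at most $2\nu((1+\tau)^m-1)\le\varepsilon/4$.

*Step 3: sampling.* The polynomials of degree at most $D$ on $\mathbb S^{r_i}$ form a rotation-invariant space of dimension at most $2R$. Its reproducing kernel equals that dimension on the diagonal. It dominates the kernel of the subspace spanned by $q_i$, so $|\Psi_i|^2\le2R$. The same bound holds for $i=0,m$, because $4\nu^2\le2R$.

Every $\Gamma_i$ therefore has spectrum in $[\rho,2R+1]$, and both $\rho^{-1}$ and $\tau^{-1}$ are polynomial in $m$ and $R$. Step 2 applies once all entries of $\Gamma_i$ and $N_i(y)$ are known to accuracy $1/\mathrm{poly}(m,R)$. Each entry is, up to a known constant, the mean of a variable that is bounded by $2R$ and computable from the cores. Hoeffding's inequality and a union bound give the stated cost. ∎

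## Appendix B. Proofs of the Remaining Results

Our two examples use modes with continuous or non-uniform distributions. They transfer to ordinary tensors as follows. Realize each mode as a function of a uniform variable on $[0,1]$, average each core over $d$ equal intervals, and normalize. The resulting tensors have no larger ranks and converge in $L^2$ as $d\to\infty$. So their condition numbers converge, and so do their images under Lipschitz functions. Every train on $[d]^m$ is also a train on $[0,1]^m$. Hence a strict lower bound on the distance to $\mathbb M_R$ persists for large $d$.

### B.1 Proof of Theorem 8

*Upper bound.* We use the cutting lemma (Chazelle and Friedman, 1990; Matoušek, 2002, Section 6.5). Given finitely many weighted hyperplanes in $\mathbb R^n$ and $k\ge1$, the space can be covered by $C_nk^n$ closed, possibly unbounded simplices, each of whose interiors meets at most a $1/k$ fraction of the total weight. Combining small diameter with few crossings is an idea from Matoušek (1996).

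Fix a separation and write $\mathcal T=u\cdot v$, where $u,v\in\mathbb R^r$, $\mathbb E|u|^2=1$ and $\mathbb E|v|^2\le r$. For $u\ne0$, the point $u/|u|_\infty$ lies on one of the $2r$ facets of the cube $[-1,1]^r$. In the affine hull of each facet, apply the cutting lemma to the union of two families:

- the hyperplanes $\{z:z\cdot v=0\}$, with weight $\mathbb P(v)|v|^2/r$, omitting those $v$ for which $z\cdot v$ is constant;
- the grid hyperplanes $\{z_l=j/k\}$ with $|j|\le k$, with equal weights of total one.

Each simplex is crossed by weight at most $2/k$, and hence by at most $6r$ grid hyperplanes. Its intersection $\Delta$ with the facet thus has diameter at most $C_r/k$. Assign each $u\ne0$ to one such cell containing $u/|u|_\infty$.

If $z\cdot v$ does not change sign on $\Delta$, then $|u\cdot v|=\pm u\cdot v$, with a sign determined by $(\Delta,v)$. We keep these entries. Otherwise $z\cdot v$ vanishes somewhere in $\Delta$, so $|u\cdot v|\le C_r|u||v|/k$, and we replace the entry by zero.

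The resulting matrix has rank at most $r$ on each cell, so its rank is at most $C_rk^{r-1}$. Its squared error is at most $C_rk^{-2}\cdot2r/k$. Choose $k=\lceil C_r(m/\varepsilon^2)^{1/3}\rceil$ and apply (1).

*Lower bound.* Let the modes be uniform on $\mathbb S^{r-1}$, let $n=\lfloor m/2\rfloor$, and put
$$\mathcal T=\prod_{j=1}^n\sqrt r\,\langle x_{2j-1},x_{2j}\rangle.$$
Then $\|\mathcal T\|=1$, $\mathcal T\in\mathbb M_r$ and $\kappa=\sqrt r$.

The kernel $f(y,z)=\sqrt r|\langle y,z\rangle|$ has norm one and is diagonalized by spherical harmonics. In even degree $k\ge2$, its eigenvalue has magnitude $\asymp_r k^{-(r+2)/2}$ and multiplicity $\asymp_r k^{r-2}$ (Bach, 2017, Appendix D). Therefore its squared distance $\tau_R$ from rank $R\ge1$ is at least $c_rR^{-3/(r-1)}$.

The following induction on products of pairs follows Soleimanifar and Wright (2022). Contract $\mathcal S\in\mathbb M_R$ with $f$ in its first two modes, obtaining $\mathcal S'\in\mathbb M_R$. For any unit tensor $\mathcal W$, the first separation of $f\otimes\mathcal W$ has the same singular values as $f$. Hence
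$$|\langle\mathcal S',\mathcal W\rangle|^2=|\langle\mathcal S,f\otimes\mathcal W\rangle|^2\le(1-\tau_R)\|\mathcal S\|^2,$$
which gives $\|\mathcal S'\|^2\le(1-\tau_R)\|\mathcal S\|^2$. Repeating $n$ times yields
$$\mathrm{dist}(|\mathcal T|,\mathbb M_R)^2\ge1-(1-\tau_R)^n.$$
A distance of at most $\varepsilon\le1/2$ forces $n\tau_R\le2\varepsilon^2$, and so $R\ge c_r(m/\varepsilon^2)^{(r-1)/3}$. ∎

### B.2 Proof of Corollary 9

Put $a=(a_++a_-)/2$ and $b=(a_+-a_-)/2$, and write
$$\phi(t)=\phi(0)+at+b|t|+\psi(t).$$
Here $\psi$ is Lipschitz, $\psi(0)=0$, and $\psi(t)=o(|t|)$ at infinity.

For large $\zeta$, we have $|\psi(t)-\psi(\mathrm{Trim}_\zeta(t))|\le\varepsilon|t|/4$ for all $t$. Applying Theorem 2 to a multiple of $\psi\circ\mathrm{Trim}_\zeta$ bounds $\mathrm{rank}_{\varepsilon/2}(\psi(\mathcal T))$ independently of $m$. This proves part 1. With Theorem 8, it also proves the upper bound in part 2.

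The examples of Theorem 8, discretized finely enough, have $\mathbb E|\mathcal T|\to0$ as $m\to\infty$, because $\mathbb Ef<1$. For each $\eta>0$ there is $C_\eta$ with $\psi(t)^2\le\eta t^2+C_\eta|t|$. Hence $\|\psi(\mathcal T)\|\to0$. An $\varepsilon$-approximation of $\phi(\mathcal T)$ with rank $R$ then approximates $|\mathcal T|$ with rank $R+r+1$ and error $(\varepsilon+o(1))/|b|\le1/2$. Theorem 8 finishes the proof. ∎

### B.3 Proof of Theorem 10

*Step 1: the tensor.* Let $a_j,b_j$ be independent symmetric variables whose modulus equals $2^k$ with probability $p_k=8^{-k}p_0$, for $0\le k\le K$. Then $p_0\ge7/8$ and $1\le\mathbb Ea_j^2\le2$. Put
$$t_j=2^{-K}a_jb_j,\qquad \tau^2=\mathbb Et_j^2\in[4^{-K},4^{1-K}],\qquad \xi_j=\frac{1+\mathrm it_j}{\sqrt{1+\tau^2}}.$$
Let $n=\lfloor c_08^K/K\rfloor$, where $c_0$ is a small absolute constant. Put $Z=\prod_{j\le n}\xi_j$ and $Z_j=\prod_{l\ne j}\xi_l$. With independent uniform angles $\theta,\theta'$, define
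$$\mathcal T(\theta,a_1,b_1,\dots,a_n,b_n,\theta')=\sqrt2\,\mathrm{Re}\big(e^{\mathrm i(\theta+\theta')}Z\big).$$

A separation between $a_j$ and $b_j$ has singular values $(1,1,\tau,\tau)/\sqrt{2(1+\tau^2)}$. Every other separation has singular values $(1,1)/\sqrt2$. Thus $\|\mathcal T\|=1$, $\mathcal T\in\mathbb M_4$, $\kappa\le2^{K+1}$ and $m=2n+2\le8^K$.

*Step 2: the modulus is nearly constant.* Since $\mathbb P(|t_j|=2^{l-K})\le(K+1)8^{-l}$, summing two geometric series gives $\mathbb E\min\{t_j^4,t_j^2\}\le3(K+1)8^{-K}$. Also $\big||\xi_j|-1\big|\le\min\{t_j^2,|t_j|\}+\tau^2$. Therefore
$$2-2\mathbb E|\xi_j|=\mathbb E(|\xi_j|-1)^2\le CK8^{-K}.$$
It follows that $\mathbb E(|Z_j|-1)^2=2-2(\mathbb E|\xi_1|)^{n-1}\le Cc_0$. Fix $c_0$ so that
$$\mathbb P(0.9\le|Z_j|\le1.1)\ge1/2.\tag{7}$$

*Step 3: averaging out the angles.* Multiply $\mathrm{Trim}_{\sqrt2}(\mathcal T)$ by $e^{-\mathrm i(\theta+\theta')}$ and average over $\theta,\theta'$. The result is
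$$\mathcal F=Z\,g(|Z|),\qquad g(y)=\sqrt2\,\mathbb E\big[\cos\theta\cdot\mathrm{Trim}_{1/y}(\cos\theta)\big].$$
The function $g$ is constant on $(0,1]$, strictly decreasing on $[1,\infty)$, and $\sqrt2$-Lipschitz in $\log y$.

Suppose $\mathrm{Trim}_{\sqrt2}(\mathcal T)$ has a rank-$R$ approximation with error $\varepsilon\le1$. The same averaging turns it into a complex train $\mathcal S$ of rank at most $R$, with $\|\mathcal S-\mathcal F\|\le\varepsilon$ and $\|\mathcal S\|\le2$.

*Step 4: a test tensor.* Let $J$ be the set of integers in $[K/3,2K/3]$, and let $N=|J|\ge K/4$. Define
$$f_k(a)=\frac{\mathbf 1\{|a|=2^k\}-p_k}{\sqrt{p_k}},\qquad h_k(b)=\frac{\mathbf 1\{|b|=2^{K-k}\}}{\sqrt{p_{K-k}}},\qquad Q=\sum_{k\in J}f_k\otimes h_k,$$
and put $\mathcal W=\sum_jQ(a_j,b_j)Z_j$. The $h_k$ are orthonormal, and the $f_k$ are the centered versions of an orthonormal system. So $Q$ has operator norm at most one and $\|Q\|^2\le N$.

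Let $\mathbb V$ be the complex span of the functions $f_k(a)h(b)$, with $k\in J$ and $h$ arbitrary. Each $f_k$ is even and has mean zero, so $\mathbb V$ is orthogonal to $1+\mathrm i2^{-K}ab$. Hence the spaces $\{V(a_j,b_j)Z_j:V\in\mathbb V\}$ are mutually orthogonal. In particular $\|\mathcal W\|\le\sqrt{nN}$.

The projection of $\mathcal S$ onto the $j$-th space has the form $S_j(a_j,b_j)Z_j$. It is obtained by contracting the other pairs and projecting in the variable $a_j$, so the matrix $S_j$ has rank at most $R$. Therefore
$$|\langle\mathcal S,\mathcal W\rangle|\le\sqrt R\sum\nolimits_j\|S_j\|\le2\sqrt{Rn}.\tag{8}$$

*Step 5: correlation with $\mathcal F$.* Define the even function
$$\ell(t)=\mathbb E\Big[|Z_1|^2\,g\Big(|Z_1|\sqrt{(1+t^2)/(1+\tau^2)}\Big)\Big].$$
Imaginary parts cancel by symmetry, and $p_kp_{K-k}=p_0^28^{-K}$. Hence
$$\langle\mathcal F,\mathcal W\rangle=\frac{n\,p_0\,8^{-K/2}}{\sqrt{1+\tau^2}}\sum_{k\in J}\big(\ell(1)-\mathbb E\,\ell(2^{-k}a_1)\big).$$

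The Lipschitz bound on $g$ gives $\ell(0)-\ell(t)\le t^2$. So $\mathbb E\,\ell(2^{-k}a_1)\ge\ell(0)-2\cdot4^{-K/3}$ for $k\in J$.

For large $K$, on the event in (7) the number $y=|Z_1|/\sqrt{1+\tau^2}$ lies in $[0.8,1.1]$. There $g(y)-g(\sqrt2y)\ge g(1.1)-g(1.13)>0$. Since $g$ is nonincreasing, $\ell(0)-\ell(1)$ is at least a positive absolute constant.

As $nN\ge c_08^K/8$, we conclude that $|\langle\mathcal F,\mathcal W\rangle|\ge c_1\sqrt{nN}$ for an absolute $c_1\in(0,1]$. Together with (8), this gives
$$c_1\le\varepsilon+2\sqrt{R/N}.$$
For $\varepsilon=c_1/2$ we obtain $R\ge c_1^2K/64$. ∎

### B.4 Proof of Proposition 1

We have $\|\mathcal W-1\|^2\le m/(81d)$ and $\zeta\ge10/9$, which gives the first two claims.

At step $i$, TTSVD takes the top singular triple $(\sigma_i,t_i,v_i)$ of the matrix
$$X_i(x_i,x_{>i})=\mathbb E[t_1(x_1)\cdots t_{i-1}(x_{i-1})\,\mathcal W\mid x_i,\dots,x_m].$$
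By induction on $i$, $\|X_i-1\|\to0$. With a suitable choice of signs, it follows that $\sigma_i\to1$ and $t_i,v_i\to1$ in $L^2$. The row $x_i=1$ of $X_i$ is the constant $\frac{10}9\prod_{j<i}\mathbb Et_j$. Hence
$$t_i(1)=\sigma_i^{-1}\,\mathbb E[X_i(1,\cdot)\,v_i]\to10/9.$$
The left singular vector of the last separation of the output is $t_1\cdots t_{m-1}$. Its value at $(1,\dots,1)$ tends to $(10/9)^{m-1}$. ∎
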